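\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Eph}{E_{\mathrm{ph}}}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}

\begin{document}

\title[Phase Codes and the Sphere-Packing Bound]{Entangling Phase Codes Attain the Sphere-Packing Exponent of Symmetric Pure-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric classical-quantum channel applies a power of a unitary $V$ to a fixed state. Its sphere-packing bound remains valid if the sender may apply any unitary function of the $n$ copies of $V$. We show that, for pure states in finite dimension, such a sender attains the sphere-packing exponent without any critical rate. The error is zero below the rate $R_\infty$ at which the exponent diverges. Between $R_\infty$ and capacity we find the optimal error up to a factor $1+o(1)$. These exponents change continuously when weak noise acts before the modulation. For arbitrary mixed states we characterize when zero-error communication is possible with such encoders, and we give examples where the sphere-packing exponent is not attained.
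\end{abstract}

\maketitle

\section{Introduction}

At rates below capacity, the error probability of the best code decays exponentially with the blocklength. For classical channels, the sphere-packing bound \cite{SGB67} limits the exponent of this decay. Random codes meet the limit above a \emph{critical rate}, while at low rates the bound is in general not attained \cite{Gal68}.

The theory of classical-quantum (c-q) channels has reached a similar point. Burnashev and Holevo \cite{BH98} proved the random coding bound for pure states, and Dalai \cite{Dal13} proved the sphere-packing bound. Renes \cite{Ren25}, Li and Yang \cite{LY25}, and Cheng and Liu \cite{CL25} showed that Dalai's exponent $\Esp(R)$ is achievable above the critical rate for mixed states as well. At lower rates it has been achieved with no-signalling assistance. Duan and Winter \cite{DW16} obtained zero error up to the rate $R_\infty$ below which $\Esp$ is infinite. Oufkir, Tomamichel and Berta \cite{OTB24} obtained the whole curve with an activated form of this assistance. List decoding attains the bound classically, but it can fail to reach $R_\infty$ with zero error in the quantum case \cite{DGL26}.

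Cheng, Hsieh and Tomamichel \cite{CHT17} refined the sphere-packing bound for \emph{symmetric} channels $W_x=V^{x-1}W_1(V^\dagger)^{x-1}$. They compare every codeword with a single product state that commutes with each copy of $V$. This comparison does not need the encoding unitary to be a tensor product. It applies whenever the sender attaches an arbitrary phase to each joint eigenspace of the $n$ copies of $V$. For a qubit, this means using any diagonal unitary on $n$ qubits. We call such codes \emph{phase codes}. They have the same capacity as ordinary codes and obey the same sphere-packing bound. We ask whether they attain that bound below the critical rate.

For pure $W_1$ we show that they attain its exponent, and we find the exact pre-factor (Theorem~\ref{theo:pure} and Corollary~\ref{coro:exact}). The resulting gain over ordinary codes survives a small constant amount of noise in $W_1$ (Theorem~\ref{theo:stable}). For a general $W_1$, zero-error phase codes of positive rate exist exactly when $W_1\phi(V)W_1=0$ for some real function $\phi$ without zeros (Theorem~\ref{theo:zero}). None of these codes uses assistance.

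The closest model is that of Korzekwa, Pucha{\l}a, Tomamichel and \.Zyczkowski \cite{KPTZ22}, who encode messages into the coherence of a given state and obtain one-shot and second-order bounds. For pure states, $R_\infty$ and $\Esp$ also appear in entanglement concentration \cite{MK01,HKMMW03}, where the sender may measure and announce the outcome. A phase code can do neither. Sorting sequences into bins of nearly equal weight is familiar from source-dependent randomness extraction \cite{Hay13}, but it leaves a rounding error. Our main tool, Lemma~\ref{lemm:phases}, removes this error exactly. It is a discrete counterpart of Harriman's orthogonal orbitals of equal density \cite{Har81} and of the Lazarev--Lieb theorem \cite{LL13}. The idea of passing from approximate to exact equidistribution by Brouwer's theorem comes from the theory of spherical designs \cite{BRV13}.

Section~\ref{sec:notation} defines the model and states the results. Section~\ref{sec:properties} collects three lemmas on phase codes. Section~\ref{sec:proof} contains the proofs of the theorems and some examples, and Section~\ref{sec:discussion} describes what remains open.

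\section{Notation and Main Results}\label{sec:notation}

\subsection{Notation}

Let $\mathcal H$ be a finite-dimensional Hilbert space, $W_1$ a density operator on $\mathcal H$, and $V$ a unitary with $V^{|\mathcal X|}=\one$. They define the symmetric channel $W_x=V^{x-1}W_1(V^\dagger)^{x-1}$ on $\mathcal X=\{1,\dots,|\mathcal X|\}$. Let $\Pi_k$, $k\in\mathcal K$, be the spectral projections of $V$. For $\bk\in\mathcal K^n$, put $\Pi_\bk:=\Pi_{k_1}\otimes\dots\otimes\Pi_{k_n}$. Logarithms are natural, and $a_+:=\max\{a,0\}$.

A \emph{phase code} of length $n$ and size $M$ consists of a POVM $\{\Lambda_m\}_{m=1}^M$ on $\mathcal H^{\otimes n}$ and unitaries
\[
U_m=\sum_{\bk\in\mathcal K^n}u_m(\bk)\,\Pi_\bk,\qquad |u_m(\bk)|=1 .
\]
Message $m$ is received as $U_mW_1^{\otimes n}U_m^\dagger$, and its error probability is $\epsilon_m:=1-\Tr[\Lambda_mU_mW_1^{\otimes n}U_m^\dagger]$. \emph{Ordinary} codes are those in which every $U_m$ is a tensor product of powers of $V$. Let $\epsilon^*(n,M)$ be the least average error probability of a phase code, and let
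\[
\Eph(R):=\liminf_{n\to\infty}-\tfrac1n\log\epsilon^*\big(n,\lceil e^{nR}\rceil\big).
\]

The sphere-packing exponent of the symmetric channel is \cite{CHT17}
\[
\Esp(R):=\sup_{s\ge0}\{E_0(s)-sR\},\qquad
E_0(s):=-\log\Tr\Big[\Big(\sum_k\Pi_kW_1^{1/(1+s)}\Pi_k\Big)^{1+s}\Big].
\]
The function $E_0$ is concave \cite{CH16} and $E_0(0)=0$. The capacity is $C=E_0'(0)$, and $R_\infty:=\lim_{s\to\infty}E_0(s)/s$. We add the state as an argument when necessary.

For a pure state $W_1=|\psi\rangle\langle\psi|$, put $p(k):=\langle\psi|\Pi_k|\psi\rangle$ and $p(\bk):=\prod_ip(k_i)$. Then
\[
E_0(s)=-\log\sum_kp(k)^{1+s},\qquad C=-\sum_kp(k)\log p(k),\qquad R_\infty=-\log\max_kp(k).
\]
Markov's inequality applied to $p(\bk)^s$ gives
\begin{equation}\label{eq:chernoff}
\sum_{\bk:\,p(\bk)>e^{-nR}}p(\bk)\le e^{-n\Esp(R)} .
\end{equation}
Finally, for $\mu>0$ define
\[
\Delta_n(\mu):=\sum_{\bk\in\mathcal K^n}\Big(\sqrt{p(\bk)}-\mu^{-1/2}\Big)_+^2 .
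\]

\subsection{Main Results}

\begin{theo}[Optimal Error for Pure States]\label{theo:pure}
Let $W_1$ be pure. Then $\epsilon^*(n,M)\ge\Delta_n(M)$ for all $n$ and $M$. For every $R_0\in(0,C)$ there are $c>0$ and $N_0$ such that
\[
\epsilon^*(n,M)\le\Delta_n\big((1+e^{-cn})M\big)\qquad\text{for all } n\ge N_0,\ 2\le M\le e^{nR_0}.
\]
The upper bound holds for the maximal error of a code of the form $U_m=U^m$.
\end{theo}

\begin{coro}[Exact Asymptotics]\label{coro:exact}
Let $W_1$ be pure.
\begin{itemize}
\item[(i)] If $0<R<R_\infty$, then $\epsilon^*(n,\lceil e^{nR}\rceil)=0$ for large $n$. If $R_\infty<C$, the largest zero-error phase code has size $(1-o(1))e^{nR_\infty}$.
\item[(ii)] Let $R\in(R_\infty,C)$, $s:=|\Esp'(R)|$ and $v:=-E_0''(s)$. Then
\[
\epsilon^*\big(n,\lceil e^{nR}\rceil\big)=(1+o(1))\,\frac{A_n}{\sqrt{2\pi nv}}\;e^{-n\Esp(R)} .
\]
Here $A_n=1/\big(s(s+1)(2s+1)\big)$ if the numbers $\log p(k)$ with $p(k)>0$ lie in no arithmetic progression. If they lie in a progression of maximal span $\ell$, then
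\[
A_n=\ell\sum_{j\in\mathbb Z}G\big(n(R-R_\infty)+j\ell\big),\qquad G(y):=e^{-sy}\big(1-e^{-y/2}\big)_+^2,
\]
which stays between two positive constants.
\end{itemize}
\end{coro}

In the next theorem the noise level does not depend on $n$, so a linear number of the $n$ systems may be corrupted.

\begin{theo}[Stability]\label{theo:stable}
Let $\psi$ be a unit vector, $R>0$ and $0<E<\Esp(R;\psi)$. There is $\varepsilon>0$ such that, for every large $n$, a single phase code of size $\lceil e^{nR}\rceil$ has maximal error at most $e^{-nE}$ for all states $W_1$ with $\langle\psi|W_1|\psi\rangle\ge1-\varepsilon$. Moreover, if $0<R<C(\psi)$ and $R\ne R_\infty(\psi)$, then
\[
\lim_{W_1\to|\psi\rangle\langle\psi|}\Eph(R;W_1)=\Esp(R;\psi)\in(0,+\infty].
\]
\end{theo}

\begin{theo}[Zero-Error Criterion]\label{theo:zero}
For any state $W_1$, the following are equivalent.
\begin{itemize}
\item[(a)] There are real numbers $\phi_k$, all nonzero, with $\sum_k\phi_k\,W_1\Pi_kW_1=0$.
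\item[(b)] For some $R>0$ and all large $n$, $\epsilon^*(n,\lceil e^{nR}\rceil)=0$.
\item[(c)] $\sup_{R>0}\Eph(R)=+\infty$.
\end{itemize}
\end{theo}

\section{Properties of Phase Codes}\label{sec:properties}

We first check that the converse of \cite{CHT17} covers phase codes.

\begin{lemm}[Sphere-Packing Bound]\label{lemm:sp}
For any $W_1$ and any $R\in(R_\infty,C)$, we have $\Eph(R)\le\Esp(R)$.
\end{lemm}

\begin{proof}
Let $\sigma$ be a state that commutes with $V$. Then every $U_m$ commutes with $\sigma^{\otimes n}$. Hence the test $T:=\frac1M\sum_mU_m^\dagger\Lambda_mU_m$ satisfies
\[
\Tr[T\sigma^{\otimes n}]=\frac1M,\qquad \Tr[(\one-T)W_1^{\otimes n}]=\frac1M\sum_m\epsilon_m .
\]
Take for $\sigma$ the saddle-point state of \cite[Section~3]{CHT17}. It is proportional to $(\sum_k\Pi_kW_1^\alpha\Pi_k)^{1/\alpha}$ for some $\alpha$, so it commutes with $V$. By \cite[Section~4]{CHT17}, every test with $\Tr[T\sigma^{\otimes n}]\le e^{-nR}$ has $\Tr[(\one-T)W_1^{\otimes n}]\ge e^{-n\Esp(R)-o(n)}$.
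\end{proof}

The next lemma produces exact orthogonality. Call a real signed measure $\nu$ on $(0,1]$ \emph{$\eta$-balanced} if its total mass is zero and $|\nu((0,t])|\le\eta$ for all $t$.

\begin{lemm}[Orthogonalizing Phases]\label{lemm:phases}
There is an absolute constant $c_0>0$ with the following property. Let $w$ be a probability distribution on a finite set $\Omega$ with $0<w\le\eta$. Let $f_1=1,f_2,\dots,f_D$ be real functions that are orthonormal in $L^2(w)$ and satisfy $|f_i|\le B$. Let $\nu$ be $\eta$-balanced. If $M\ge2$ and
\begin{equation}\label{eq:cond}
\eta\,M(\log M)^2D^4B^5\le c_0,
\end{equation}
then there is $\theta:\Omega\to\mathbb R$ such that, for $1\le i\le D$ and $0<m<M$,
\[
\sum_{\omega\in\Omega}w(\omega)f_i(\omega)\,e^{2\pi\mathrm im\theta(\omega)}+\delta_{i1}\int e^{2\pi\mathrm im\tau}\,d\nu(\tau)=0 .
\]
\end{lemm}

\noindent See Appendix~\ref{proof:phases} for the proof.

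Condition \eqref{eq:cond} is almost linear in $M$ and polynomial in $D$ and $B$. This lets us pack entire subspaces. Let $\mathcal B_n(\gamma)$ be the span of the product vectors in $\mathcal H^{\otimes n}$ in which all but at most $\gamma n$ factors equal $\psi$.

\begin{lemm}[Packing of Balls]\label{lemm:balls}
Let $\psi$ be a unit vector, $R>0$ and $0<E<\Esp(R;\psi)$. There is $\gamma>0$ such that, for every large $n$, some phase code of size $\lceil e^{nR}\rceil$ satisfies
\[
\langle\xi|U_m^\dagger(\one-\Lambda_m)U_m|\xi\rangle\le e^{-nE}
\]
for all messages $m$ and all unit vectors $\xi\in\mathcal B_n(\gamma)$.
\end{lemm}

\noindent See Appendix~\ref{proof:balls} for the proof.

\section{Proofs of the Main Results}\label{sec:proof}

The standard facts (T1)--(T5) used below are stated in Appendix~\ref{app:tools}.

\subsection{Proof of Theorem~\ref{theo:pure}}

Sequences with $p(\bk)=0$ play no role and are omitted. Write $\Psi:=\psi^{\otimes n}=\sum_\bk\sqrt{p(\bk)}\,|\bk\rangle$, where $|\bk\rangle$ is a unit vector in the range of $\Pi_\bk$.

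\emph{Lower bound.} Put $a_m(\bk):=|\langle\bk|\Lambda_mU_m|\Psi\rangle|$. Since $0\le\Lambda_m\le\one$ and $|\langle\bk|U_m|\Psi\rangle|=\sqrt{p(\bk)}$,
\[
\epsilon_m\ge\|(\one-\Lambda_m)U_m\Psi\|^2\ge\sum_\bk\Big(\sqrt{p(\bk)}-a_m(\bk)\Big)_+^2 .
\]
Also $a_m(\bk)^2\le\langle\bk|\Lambda_m|\bk\rangle$, so $\frac1M\sum_ma_m(\bk)\le M^{-1/2}$ by the Cauchy--Schwarz inequality. The function $a\mapsto(\sqrt{p(\bk)}-a)_+^2$ is convex and nonincreasing. Averaging over $m$ therefore gives $\epsilon^*(n,M)\ge\Delta_n(M)$.

\emph{Upper bound.} Fix $R'\in(R_0,C)$ and $0<c<\min\{R'-R_0,\Esp(R')\}$. Put
\[
\delta:=e^{-cn},\qquad \eta_0:=e^{-nR'},\qquad \kappa:=\frac1{(1+\delta)M},\qquad t(\bk):=\min\{p(\bk),\kappa\}.
\]
Note that $\frac12\le M\kappa\le1-\frac\delta2$. We call $t(\bk)$ the weight of $\bk$. A sequence is \emph{light} if $p(\bk)\le\eta_0$, and \emph{heavy} otherwise. For large $n$, uniformly in $M\le e^{nR_0}$, we have $\eta_0\le\min\{\kappa,\delta/8\}$. By \eqref{eq:chernoff}, the heavy sequences then also have total probability at most $\delta/8$. Hence $\sum_\bk t(\bk)\ge1-\delta/8$. We will find $\theta$ with
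\begin{equation}\label{eq:orth}
\sum_\bk t(\bk)\,e^{2\pi\mathrm im\theta(\bk)}=0\qquad(0<m<M).
\end{equation}

First place the heavy sequences into bins of capacity $\kappa$, each into the first bin in which it fits. At most one nonempty bin has weight at most $\kappa/2$. Using more than $M$ bins would thus require a total weight above $M\kappa/2\ge1/4$. So $M$ bins suffice.

Next, for $j=1,\dots,M$ in turn, add light sequences to bin $j$ until the first $j$ bins together weigh at least $j\kappa$. The light sequences cannot run out, because otherwise the total weight of all sequences would be below $M\kappa$. Let $b_j$ be the final weight of bin $j$, and let $r_j:=b_1+\dots+b_j-j\kappa$. The heavy content of each bin is at most $\kappa$, so induction gives $0\le r_j\le\eta_0$.

Let $\Omega$ be the set of unused sequences. They are all light, and their total weight is
\[
\delta'\ge1-\delta/8-M\kappa-\eta_0\ge\delta/4 .
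\]
Put $w:=t/\delta'$ on $\Omega$ and $\eta:=4\eta_0/\delta$. Let $\nu$ have mass $(b_j-\kappa-r_M/M)/\delta'$ at the point $j/M$, for $1\le j\le M$. Its partial sums are $(r_j-jr_M/M)/\delta'$, so it is $\eta$-balanced. Since $c<R'-R_0$, condition \eqref{eq:cond} holds with $D=B=1$ for large $n$.

Define $\theta$ on $\Omega$ by Lemma~\ref{lemm:phases}, and set $\theta:=j/M$ on bin $j$. Because $\sum_je^{2\pi\mathrm imj/M}=0$, the bins contribute $\delta'\int e^{2\pi\mathrm im\tau}d\nu$ to the sum in \eqref{eq:orth}. The set $\Omega$ contributes the opposite amount, so \eqref{eq:orth} holds.

Let $U:=\sum_\bk e^{2\pi\mathrm i\theta(\bk)}\Pi_\bk$, with $\theta=0$ on the omitted sequences, and let $\Xi:=\sum_\bk\sqrt{t(\bk)}\,|\bk\rangle$. By \eqref{eq:orth}, the vectors $U^m\Xi$ for $1\le m\le M$ are mutually orthogonal. Decode by projecting onto them, and assign the remaining subspace arbitrarily. Then $\epsilon_m$ is at most the squared distance from $U^m\Psi$ to the line through $U^m\Xi$. Hence $\epsilon_m\le\|\Psi-\Xi\|^2=\Delta_n((1+\delta)M)$. \qed

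\subsection{Proof of Corollary~\ref{coro:exact}}

We have $\Delta_n(\mu)=0$ if and only if $\mu\le e^{nR_\infty}$. Together with Theorem~\ref{theo:pure}, this gives (i).

In (ii), $p$ is not uniform on its support, so $E_0$ is strictly concave and $s$ is the unique solution of $E_0'(s)=R$. Under the tilted distribution $\tilde p(k):=p(k)^{1+s}e^{E_0(s)}$, the variable $R+\log p(k)$ has mean $0$ and variance $v$. With $Y_n:=nR+\log p(\bk)$ we have $p(\bk)=\tilde p(\bk)\,e^{-n\Esp(R)-sY_n}$. Therefore, for every real $a$,
\[
\Delta_n(e^{nR+a})=e^{-n\Esp(R)+sa}\;\mathbb E_{\tilde p}\,G(Y_n+a).
\]
Apply Theorem~\ref{theo:pure} with some $R_0\in(R,C)$. Both of its bounds have this form with $a=a_n\to0$. The claim now follows from (T4) and
\[
\int G=\frac1s-\frac2{s+1/2}+\frac1{s+1}=\frac1{s(s+1)(2s+1)} .
\]
In the lattice case, $y\mapsto\sum_jG(y+j\ell)$ is continuous, periodic and positive, which gives the bounds on $A_n$. \qed

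\subsection{Proof of Theorem~\ref{theo:stable}}

Choose $E_1\in(E,\Esp(R;\psi))$, and take $\gamma$ and the code from Lemma~\ref{lemm:balls} for $(R,E_1)$. Choose $\varepsilon>0$ with $2\varepsilon^\gamma\le e^{-E_1}$. Let $Q$ be the projection onto $\mathcal B_n(\gamma)$.

The number $\Tr[W_1^{\otimes n}(\one-Q)]$ is the probability that more than $\gamma n$ of $n$ independent tests for $\psi$ fail. It is at most $2^n\varepsilon^{\gamma n}\le e^{-nE_1}$. The operator $T:=U_m^\dagger(\one-\Lambda_m)U_m$ lies between $0$ and $\one$, so $T\le2QTQ+2(\one-Q)$. Thus $\epsilon_m\le4e^{-nE_1}\le e^{-nE}$ for large $n$.

This proves the first claim. It also shows that the lower limit of $\Eph(R;W_1)$ is at least $\Esp(R;\psi)$, which settles the case $R<R_\infty(\psi)$.

Now let $R_\infty(\psi)<R<C(\psi)$, and pick $s_0$ with $E_0(s_0;\psi)<s_0R$. For $W_1$ near $\psi$ the same inequality holds, and $R<C(W_1)$. By concavity, $R>R_\infty(W_1)$ and the supremum defining $\Esp(R;W_1)$ can be restricted to $[0,s_0]$. Since $E_0$ is jointly continuous in $s$ and $W_1$, we get $\Esp(R;W_1)\to\Esp(R;\psi)$. Lemma~\ref{lemm:sp} then bounds the upper limit. \qed

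\subsection{Proof of Theorem~\ref{theo:zero}}

Let $q:=|\mathcal K|$ and
\[
\mathcal L:=\big\{\big(\Tr[HW_1\Pi_kW_1]\big)_{k\in\mathcal K}:\ H=H^\dagger\big\}\subset\mathbb R^{\mathcal K}.
\]
The space $\mathcal L^\perp$ consists of all $\phi$ with $\sum_k\phi_kW_1\Pi_kW_1=0$. A real vector space is not a finite union of proper subspaces. So (a) holds if and only if $\mathcal L$ contains no standard basis vector. The implication (b)$\Rightarrow$(c) is clear.

\emph{(c)$\Rightarrow$(a).} Suppose that some $H$ yields the $k$-th standard basis vector. For any $U=\sum_\bk u(\bk)\Pi_\bk$ with $|u|=1$,
\[
\Tr[H^{\otimes n}W_1^{\otimes n}UW_1^{\otimes n}]=u(k,\dots,k).
\]
Take $U=U_m^\dagger U_{m'}$. The root fidelity of the two received states satisfies
\[
F=\big\|\sqrt{W_1}^{\otimes n}U\sqrt{W_1}^{\otimes n}\big\|_1\ge\|W_1^{\otimes n}UW_1^{\otimes n}\|_1\ge\|H\|^{-n}.
\]
For $m\ne m'$, monotonicity of the fidelity under the measurement $\{\Lambda_m,\one-\Lambda_m\}$ gives $F\le\sqrt{\epsilon_m}+\sqrt{\epsilon_{m'}}$. Hence
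\begin{equation}\label{eq:pair}
\epsilon_m+\epsilon_{m'}\ge F^2/2 .
\end{equation}
So $\epsilon^*(n,M)\ge\frac14\|H\|^{-2n}$ for all $M\ge2$, and (c) fails.

\emph{(a)$\Rightarrow$(b).} It suffices to find, for one $n$, a function $u$ on $\mathcal K^n$ with $|u|=1$ that is orthogonal to $\mathcal L^{\otimes n}$. Indeed, tensor products of Hermitian operators span all operators, so $U=\sum_\bk u(\bk)\Pi_\bk$ then satisfies $W_1^{\otimes n}UW_1^{\otimes n}=0$. The encoders $\one$ and $U$ send one bit without error, and using them block by block gives (b).

Let $P_n$ be the real orthogonal projection onto $\mathcal L^{\otimes n}$. By (a), the diagonal entries of $P_1$ are at most some $\vartheta<1$. So those of $P_n$ are at most $\vartheta^n$.

\emph{Step 1: splitting the sequences into two parts.} Let $a_\bk$ be the columns of $P_n$, and let $\varsigma_\bk$ be independent random signs. Then
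\[
P_n\diag(\varsigma)P_n=\sum_\bk\varsigma_\bk\,a_\bk a_\bk^{\mathsf T},\qquad \sum_\bk(a_\bk a_\bk^{\mathsf T})^2\le\vartheta^nP_n .
\]
By (T5), the first matrix has norm below $1$ for some $n=n_0$ and some choice of signs. Let $J$ be the set where these signs are positive. A nonzero $\chi\in\mathcal L^{\otimes n_0}$ that vanished on $J$ or on its complement would be an eigenvector with eigenvalue $\pm1$. Hence, by compactness, there is $b>0$ with
\begin{equation}\label{eq:split}
\sum_{\bk\in J}|\chi(\bk)|\ge b\|\chi\|_1,\qquad\sum_{\bk\notin J}|\chi(\bk)|\ge b\|\chi\|_1
\end{equation}
for all $\chi\in\mathcal L^{\otimes n_0}$, where $\|\chi\|_1:=\sum_\bk|\chi(\bk)|$.

For $n>n_0$, replace $J$ by $J\times\mathcal K^{n-n_0}$. Fixing the last $n-n_0$ arguments of an element of $\mathcal L^{\otimes n}$ gives an element of $\mathcal L^{\otimes n_0}$. So \eqref{eq:split} holds on $\mathcal L^{\otimes n}$ with the same $b$.

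\emph{Step 2: an approximate solution.} With new random signs, put $u_0(\bk):=\varsigma_\bk$ on $J$ and $u_0(\bk):=\mathrm i\varsigma_\bk$ off $J$. The real and imaginary parts of each entry of $P_nu_0$ are sums of random signs with variance at most $\vartheta^n$. By the scalar case of (T5) and a union bound over the $q^n$ entries, we can fix a large $n$ and signs such that $\|P_nu_0\|_\infty\le b^2/4$.

\emph{Step 3: an exact solution.} For $\chi$ in the complex span of $\mathcal L^{\otimes n}$, define, with products taken pointwise,
\[
y:=\operatorname{Re}(\mathrm i\bar\chi u_0),\qquad h:=\frac{b\,y}{\max\{1,|y|\}},\qquad\Phi(\chi):=P_n(u_0e^{\mathrm ih}).
\]
The map $\Phi$ is continuous. We have $|y|=|\operatorname{Im}\chi|$ on $J$ and $|y|=|\operatorname{Re}\chi|$ off $J$, so $\|y\|_1\ge b\|\chi\|_1$ by \eqref{eq:split}. Using $|e^{\mathrm ih}-1-\mathrm ih|\le b^2/2$ and $hy\ge b(|y|-1)$, we obtain
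\[
\operatorname{Re}\langle\chi,\Phi(\chi)\rangle\ge\operatorname{Re}\langle\chi,P_nu_0\rangle+\sum_\bk h(\bk)y(\bk)-\frac{b^2}2\|\chi\|_1\ge\frac{b^2}4\|\chi\|_1-bq^n .
\]
This is positive on a large sphere, so $\Phi$ has a zero by (T2). The corresponding $u=u_0e^{\mathrm ih}$ is the required function. \qed

\subsection{Examples}

\emph{A strict gain over ordinary codes.} Let $V=\diag(1,-1)$, and let $W_1$ be pure with $p=(\frac{1+z}2,\frac{1-z}2)$ and $0<z<1$. Ordinary codewords at Hamming distance $d$ have overlap $z^d$. Apply Plotkin's bound \cite{Plo60} to the better half of an ordinary code of rate $R$. It gives two codewords with $d\le\frac n2(1-R/\log2)+o(n)$. By \eqref{eq:pair}, the exponent of ordinary codes is at most $(1-R/\log2)\log(1/z)$.

Phase codes have zero error below $R_\infty=\log\frac2{1+z}$, and their exponent tends to $R_\infty$ as $R\downarrow R_\infty$. For $z=0.1$ this limit exceeds $0.59$, whereas ordinary codes stay below $0.32$ at the same rates. Depolarizing the output cannot help ordinary codes. By Theorem~\ref{theo:stable}, the gain therefore persists for weakly depolarized states, which have full rank.

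\emph{Mixed states of deficient rank.} Let $V$ have simple spectrum on $\mathbb C^d$, and let $W_1$ be a generic state of rank $r$. The $d$ operators $W_1\Pi_kW_1$ are then in general position in a real space of dimension $r^2$. So condition (a) holds exactly when $d>r^2$.

For an explicit failure, take $d=3$ and $W_1=\frac12(\one-|\varphi\rangle\langle\varphi|)$, where $\varphi=(1,1,1)/\sqrt3$ in the eigenbasis of $V$. Here $R_\infty=\log\frac32$. The equation in (a) forces $\phi_j+\phi_k=0$ for all $j\ne k$, so $\phi=0$. Thus $\Eph$ is bounded although $\Esp$ is infinite below $R_\infty$.

\emph{The binary symmetric channel.} Let $V=\diag(1,-1)$ and $W_1=(1-\varepsilon)|+\rangle\langle+|+\varepsilon|-\rangle\langle-|$, with $0<\varepsilon<\frac12$. Put $\zeta:=2\sqrt{\varepsilon(1-\varepsilon)}$, so that $\Esp(0^+)=\log(1/\zeta)$. For $m\ne m'$, let $\hat f$ be the Fourier transform of $f=\bar u_mu_{m'}$ on $\mathbb Z_2^n$, normalized by $\sum_a|\hat f(a)|^2=1$. Let $\lambda_x:=\varepsilon^{|x|}(1-\varepsilon)^{n-|x|}$. The Nussbaum--Szko{\l}a bound \cite{NS09} and Stirling's formula give
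\[
\epsilon_m+\epsilon_{m'}\ge\frac12\sum_a|\hat f(a)|^2\sum_x\min\{\lambda_x,\lambda_{x+a}\}\ge\frac{c_\varepsilon}{\sqrt n}\sum_a|\hat f(a)|^2\zeta^{|a|}
\]
for some $c_\varepsilon>0$. If $\bk$ is uniform and $\bk^i$ denotes $\bk$ with its $i$-th bit flipped, then
\[
\sum_a|a|\,|\hat f(a)|^2=\frac12\sum_{i=1}^n\mathbb E\big[1-\operatorname{Re}\bar f(\bk)f(\bk^i)\big].
\]
The average of $\bar f(\bk)f(\bk^i)$ over all $M^2$ pairs $(m,m')$ is a squared modulus. So the left side is at most $\frac n2\cdot\frac M{M-1}$ on average over distinct pairs. Jensen's inequality yields $\Eph(R)\le\frac12\Esp(0^+)$ for all $R>0$. The sphere-packing exponent is therefore not attained at low rates.

\section{Discussion}\label{sec:discussion}

For a symmetric pure-state channel, $\Esp$ is the reliability function of phase codes at every rate in $(0,C)$ other than $R_\infty$, and $R_\infty$ is their zero-error capacity. Any shortfall of ordinary codes at these rates is thus caused by the restriction to tensor products of powers of $V$. The optimal pre-factor has order $n^{-1/2}$, as for the classical erasure channel at high rates. Since our lower bound includes ordinary codes, the pre-factor $n^{-(1+|\Esp'(R)|)/2}$ of \cite{CHT17} is not tight for pure states.

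The results do not determine the reliability function of ordinary codes below the critical rate. The unitary $U$ acts jointly on all $n$ systems and comes from a fixed-point theorem, and we give no efficient circuit for it. Theorem~\ref{theo:stable} covers noise that precedes the modulation or commutes with it. General noise after the modulation is a different problem.

For mixed states, we have not determined $\Eph$ below the critical rate. Two specific questions remain. The first is the value of the zero-error capacity when condition (a) holds. The second is whether any state of full rank has $\Eph(R)=\Esp(R)$ at a rate below its critical rate.

\appendix

\section{Standard Tools}\label{app:tools}

\begin{itemize}
\item[(T1)] \emph{Steinitz lemma} \cite{GS80}. For any norm on $\mathbb R^N$, finitely many vectors of norm at most $1$ and with sum zero can be ordered so that all partial sums have norm at most $N$.

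\item[(T2)] \emph{Brouwer's theorem.} A continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point. Consequently, a continuous map $\Phi:\mathbb R^N\to\mathbb R^N$ has a zero if $\langle x,\Phi(x)\rangle>0$ on some sphere centered at $0$.

\item[(T3)] \emph{Trigonometric polynomials} \cite{Zyg59}. If $g$ has period $1$ and degree less than $M$, then $\|g'\|\le2\pi M\|g\|$ in both $L^1[0,1]$ and $L^\infty[0,1]$. For $M\ge2$, the Dirichlet kernel of degree $M-1$ has $L^1$ norm $O(\log M)$.

\item[(T4)] \emph{Local limit theorem} \cite{GK54,Sto65}. Let $Y_n$ be a sum of $n$ i.i.d.\ centered variables that take finitely many values and have variance $v>0$. Let $G$ be continuous and exponentially decaying, and let $a_n\to0$. In the nonlattice case, $\sqrt{2\pi nv}\;\mathbb E\,G(Y_n+a_n)=\int G+o(1)$. If the summands have maximal span $\ell$ and $Y_n\in y_n+\ell\mathbb Z$, the same holds with $\ell\sum_jG(y_n+j\ell)$ in place of $\int G$.

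\item[(T5)] \emph{Sums with random signs} \cite{Tro12}. Let $A_j$ be Hermitian $N\times N$ matrices with $\|\sum_jA_j^2\|\le v$, and let $\varsigma_j$ be independent uniform signs. Then $\Pr\{\|\sum_j\varsigma_jA_j\|\ge t\}\le2Ne^{-t^2/(2v)}$.
\end{itemize}

\section{Proofs of the Remaining Lemmas}

\subsection{Proof of Lemma~\ref{lemm:phases}}\label{proof:phases}

If $\mu$ is $\beta$-balanced and $g$ is Lipschitz, integration by parts gives
\begin{equation}\label{eq:koksma}
\Big|\int g\,d\mu\Big|\le\beta\,\|g'\|_{L^1}.
\end{equation}

\emph{Initial positions.} The vectors $w(\omega)\big(f_i(\omega)f_j(\omega)-\delta_{ij}\big)_{i,j}\in\mathbb R^{D^2}$ sum to zero by orthonormality. Since $B\ge1$, they have maximum norm at most $\eta B^2$. Order $\Omega$ according to (T1), and let $t_\omega\in(0,1]$ be the total $w$-weight of the elements up to and including $\omega$.

Let $\mu_{ij}$ be the measure with mass $w(\omega)f_i(\omega)f_j(\omega)$ at each $t_\omega$, minus $\delta_{ij}$ times Lebesgue measure. Consecutive points $t_\omega$ are at most $\eta$ apart, so $|\mu_{ij}((0,t])|\le D^2B^2\eta+\eta$. Thus every $\mu_{ij}$, as well as $\nu$, is $\beta$-balanced for
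\[
\beta:=2D^2B^2\eta .
\]

\emph{The equation.} Let $\mathcal T$ be the space of real trigonometric polynomials of period $1$, mean zero and degree less than $M$. Put
\[
S(t):=\sum_{m=1}^{M-1}\frac{\sin2\pi mt}{\pi m},\qquad\lambda:=\|S'\|_{L^1},\qquad\rho:=4\beta\lambda .
\]
The function $S'+1$ is the Dirichlet kernel. Hence $\int_0^1S'(t-\tau)g(\tau)\,d\tau=g(t)$ for $g\in\mathcal T$. By (T3),
\[
1\le\lambda=O(\log M),\qquad\|S''\|_{L^1}\le2\pi M\lambda,\qquad\|S'''\|_{L^1}\le(2\pi M)^2\lambda .
\]
If $c_0$ is small enough, condition \eqref{eq:cond} gives
\[
X:=D^2B^3\beta M\lambda^2\le1/250 .
\]

Let $\mathcal C$ be the compact convex set of all $g=(g_1,\dots,g_D)\in\mathcal T^D$ with $\max_j\|g_j\|_\infty\le\rho$. For $g\in\mathcal C$ define
\[
h_\omega:=\sum_jf_j(\omega)g_j(t_\omega),\qquad\theta(\omega):=t_\omega+h_\omega ,
\]
so that $|h_\omega|\le\bar h:=DB\rho$. Define also
\[
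\Phi_i(g)(t):=\sum_\omega w(\omega)f_i(\omega)\,S\big(t-\theta(\omega)\big)+\delta_{i1}\int S(t-\tau)\,d\nu(\tau).
\]
Then $\Phi:\mathcal C\to\mathcal T^D$ is continuous. Comparing Fourier coefficients shows that $\Phi(g)=0$ is exactly the conclusion of the lemma.

\emph{Estimates.} Expand $S(t-t_\omega-h_\omega)$ to first order in $h_\omega$. This splits $\Phi_i(g)(t)$ into three parts.

Since $S$ has mean zero, the part of order zero is $\int S(t-\tau)\,d(\mu_{i1}+\delta_{i1}\nu)(\tau)$. By \eqref{eq:koksma}, its modulus is at most $2\beta\lambda=\rho/2$.

The part of order one is
\[
-\sum_j\sum_\omega w(\omega)f_i(\omega)f_j(\omega)\,S'(t-t_\omega)g_j(t_\omega)=-g_i(t)-\sum_j\int S'(t-\tau)g_j(\tau)\,d\mu_{ij}(\tau).
\]
By \eqref{eq:koksma} and (T3), the last sum has modulus at most $4\pi D\beta M\lambda\rho\le4\pi X\rho\le\rho/4$.

The remainder has modulus at most $B\bar h\int_{-\bar h}^{\bar h}\sum_\omega w(\omega)\,|S''(t-y-t_\omega)|\,dy$. Applying \eqref{eq:koksma} to $\mu_{11}$ bounds the inner sum by $\|S''\|_{L^1}+\beta\|S'''\|_{L^1}$. The remainder is therefore at most
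\[
4\pi B\bar h^2M\lambda\,(1+2\pi M\beta)\le16\pi X(1+2\pi X)\,\rho\le\rho/4 .
\]

Together these give $\|g_i+\Phi_i(g)\|_\infty\le\rho$ for every $i$. So $g\mapsto g+\Phi(g)$ maps $\mathcal C$ into itself. By (T2) it has a fixed point, at which $\Phi(g)=0$. \qed

\subsection{Proof of Lemma~\ref{lemm:balls}}\label{proof:balls}

Assume first that $p_{\min}:=\min_kp(k)>0$. The function $\Esp$ is a supremum of continuous functions of $R$. So there are $R'>R$ and a finite $E'>E$ with $E'<\Esp(R')$. Put
\[
\Gamma:=\sum_{j\le2\gamma n}\binom nj\,p_{\min}^{-j}.
\]
Choose $\gamma>0$ so small that $\Gamma\le e^{n\alpha}$ for all $n$, with a constant $\alpha<\min\{E'-E,\,(R'-R)/7\}$.

Let $\mathcal F$ be the real span of the functions on $\mathcal K^n$ that depend on at most $2\gamma n$ coordinates. Take a real orthonormal basis of $L^2(\mathcal K,p)$ that contains the constant $1$. The squares of its elements sum to $1/p(k)$ at the point $k$. The products of basis elements with at most $2\gamma n$ nonconstant factors form an orthonormal basis of $\mathcal F$, and their squares sum to at most $\Gamma$ at every point. Hence $\dim\mathcal F\le\Gamma$, and every $F\in\mathcal F$ satisfies
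\begin{equation}\label{eq:nik}
\|F\|_\infty^2\le\Gamma\,\mathbb E_p[F^2],\qquad\text{and therefore}\qquad\|F\|_\infty\le\Gamma\,\mathbb E_p|F| .
\end{equation}

Let $\Omega:=\{\bk:p(\bk)\le e^{-nR'}\}$. By \eqref{eq:chernoff}, for large $n$,
\begin{equation}\label{eq:tail}
\Gamma\,p(\Omega^c)\le e^{-nE}\le1/2 .
\end{equation}
Let $w$ be $p$ conditioned on $\Omega$, so that $w\le\eta:=2e^{-nR'}$. By \eqref{eq:nik} and \eqref{eq:tail}, $\mathbb E_w[F^2]\ge\frac12\mathbb E_p[F^2]$ for all $F\in\mathcal F$. Thus $\mathcal F$ has a basis $f_1=1,\dots,f_D$ that is orthonormal in $L^2(w)$, with $D\le\Gamma$ and $|f_i|\le B:=\sqrt{2\Gamma}$.

Since $D^4B^5\le6\Gamma^7$, condition \eqref{eq:cond} holds for $M=\lceil e^{nR}\rceil$ and large $n$. Take $\theta$ from Lemma~\ref{lemm:phases} with $\nu=0$, and extend it by zero outside $\Omega$. Put
\[
U:=\sum_\bk e^{2\pi\mathrm i\theta(\bk)}\Pi_\bk,\qquad U_m:=U^m,\qquad\Pi_\Omega:=\sum_{\bk\in\Omega}\Pi_\bk .
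\]

For $\xi,\xi'\in\mathcal B_n(\gamma)$, let $F_{\xi,\xi'}(\bk):=\langle\xi|\Pi_\bk|\xi'\rangle/p(\bk)$. If $\xi$ and $\xi'$ are among the spanning product vectors, this function depends only on the coordinates where one of them differs from $\psi$. By linearity, its real and imaginary parts always lie in $\mathcal F$. Hence
\[
\langle\xi|\Pi_\Omega U^m\Pi_\Omega|\xi'\rangle=\sum_{\bk\in\Omega}p(\bk)F_{\xi,\xi'}(\bk)\,e^{2\pi\mathrm im\theta(\bk)}=0\qquad(0<m<M).
\]
The $M$ subspaces $U^m\Pi_\Omega\mathcal B_n(\gamma)$ are thus mutually orthogonal, and we decode by projecting onto them. For a unit vector $\xi\in\mathcal B_n(\gamma)$, the function $F_{\xi,\xi}$ is nonnegative with mean $1$. By \eqref{eq:nik} and \eqref{eq:tail}, the error is at most
\[
\|\xi-\Pi_\Omega\xi\|^2=\sum_{\bk\notin\Omega}p(\bk)F_{\xi,\xi}(\bk)\le\Gamma\,p(\Omega^c)\le e^{-nE}.
\]

Now suppose that some $p(k)$ vanish. Let $\Pi_+:=\sum_{k:\,p(k)>0}\Pi_k$. Choose $R_1>R$ and $E_1>E$ with $E_1<\Esp(R_1)$. The case already proved applies to the range of $\Pi_+$ with $(R_1,E_1)$, and gives a radius $\gamma_1$. Choose $\gamma>0$ with
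\[
(1-\gamma)R_1>R,\qquad(1-\gamma)E_1>E,\qquad(1-\gamma)\gamma_1\ge\gamma .
\]
For $I\subset\{1,\dots,n\}$, let $Q_I$ be the tensor product of $\one-\Pi_+$ on the positions in $I$ and $\Pi_+$ on the others. On the range of $Q_I$ with $|I|\le\gamma n$, apply the code of length $n-|I|$ to the positions outside $I$. On the remaining ranges apply the identity. This defines a phase code, whose decoder first measures $I$.

The space $Q_I\mathcal B_n(\gamma)$ is zero if $|I|>\gamma n$. Otherwise it lies in the tensor product of $\mathcal H^{\otimes I}$ with the ball $\mathcal B_{n-|I|}(\gamma_1)$ formed in the range of $\Pi_+$. The error is therefore at most $e^{-(1-\gamma)nE_1}\le e^{-nE}$. \qed

\end{document}
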